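# Sharp Limits on the Cross-Spectra of Unions of Subspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cross-spectrum of two subspaces lists the cosines of their principal angles. Dyer, Sankaranarayanan and Baraniuk used its $\ell_1$-norm to guarantee exact feature selection (EFS) with orthogonal matching pursuit (OMP), and proposed minimizing this norm in dictionary design. We study how small it can be made on all pairs among $p$ subspaces of dimension $k$ in $\mathbb R^n$. Our main result is a Welch-type lower bound with a sharp constant. When $k\log(en/k)\ll\log p\ll k^2$, no design is asymptotically better than random subspaces, and for $k=o(n)$ the optimum is $(\frac{8}{3\pi}+o(1))k^{3/2}/\sqrt n$. Smaller unions can do far better than random, and we find the optimum for every $p\ge 2n/k$ up to a factor $O(\sqrt{\log(en/k)})$. As a consequence, the number of subspaces to which the $\ell_1$ guarantee can apply falls from $\exp(\Omega(n^{2/3}))$ to $\exp(O(n^{1/3}\log n))$ as $k$ crosses $(3\pi/8)^{2/3}n^{1/3}$. The guarantee remains true with the $\ell_2$-norm, and we show by example that this version is optimal.

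## 1. Introduction

### 1.1 Unions of Subspaces and Their Cross-Spectra

Data drawn from several classes are often modeled by assigning a low-dimensional subspace to each class. How easily the classes can be separated then depends on the angles between the subspaces.

Let $\Phi_i,\Phi_j\in\mathbb R^{n\times k}$ be orthonormal bases of subspaces $\mathcal S_i,\mathcal S_j$. Their *cross-spectrum* $\sigma_{ij}\in[0,1]^k$ is the vector of singular values of $\Phi_i^T\Phi_j$, in decreasing order. Its $\ell_2$- and $\ell_\infty$-norms determine the chordal and spectral distances, which are the usual objectives in subspace packing.

This paper concerns the $\ell_1$-norm, that is, the trace norm of $\Phi_i^T\Phi_j$. It also arises in other settings. The squared Procrustes distance between the subspaces is $2k-2\|\sigma_{ij}\|_1$, and $\|\sigma_{ij}\|_1/k$ is the fidelity of the maximally mixed quantum states supported on them.

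### 1.2 The $\ell_1$-Norm in Feature Selection

Dyer et al. (2013) cluster data by using OMP to represent each point in terms of the others. The goal is *exact feature selection*: every selected point should lie in the subspace of the point being represented. Their Theorem 3 guarantees EFS for uniformly bounded unions under a condition on $\|\sigma_{ij}\|_1$. Their Section 6.4 suggests that discriminative dictionaries should minimize this norm in place of the spectral or Frobenius norm.

The scope of the theorem and the value of the suggestion both depend on the quantity
$$T(n,k,p)=\min_{\mathcal S_1,\dots,\mathcal S_p}\ \max_{i\ne j}\|\sigma_{ij}\|_1,$$
where the minimum is over $k$-dimensional subspaces of $\mathbb R^n$. Classical packing bounds force some pair to have $\|\sigma_{ij}\|_2\gtrsim k/\sqrt n$. This leaves the $\ell_1$-norm undetermined by a factor as large as $\sqrt k$, because a cross-spectrum can be concentrated or spread out.

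### 1.3 Contributions

Our main result (Thm. 1) shows that, over a wide range of $p$, the optimum $T$ is asymptotic to the mean value for two random subspaces. The same holds for every $\ell_\alpha$-norm or quasi-norm with $0<\alpha<2$ (Thm. 3). Below that range, we construct unions that do much better than random, and we prove nearly matching lower bounds (Thm. 2).

These results give sharp phase transitions. For half-dimensional subspaces, the largest union with all $\|\sigma_{ij}\|_1<\tau k$ has bounded size if $\tau<1/2$, size $e^{\Theta(n)}$ if $1/2<\tau<2/\pi$, and size $e^{\Theta(n^2)}$ if $2/\pi<\tau<1$.

We then return to EFS. We find the optimal form of the guarantee for bounded unions (Thm. 4) and bound the number of subspaces that each form can handle (Cor. 3).

### 1.4 Paper Organization

**Section 2.** We recall the data model and the guarantee for bounded unions.

**Sections 3 and 4.** We state the bounds on $T$, relate them to earlier work, and apply them to EFS.

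**Section 5.** We discuss dictionary design and the remaining gaps.

**Section 6.** We prove the results.

### 1.5 Notation

Throughout, $n\ge3$, $1\le k\le n/2$ and $p\ge2$. Logarithms are natural, and
$$\lambda=\log(en/k),\qquad \Delta=k^{3/2}/\sqrt n .$$
The orthogonal projector onto $\mathcal S_i$ is $P_i$. The entries of a vector $\sigma$ are $\sigma(l)$, and $\mathbf 1=(1,\dots,1)$. Unless stated otherwise, $\mathbb Ef(\sigma)$ refers to the cross-spectrum of two independent, uniformly random subspaces. The letters $c,C$ denote positive constants.

## 2. Feature Selection from Bounded Unions

### 2.1 Signal Model

Each subspace $\mathcal S_i$ carries a finite set $\mathcal Y_i$ of at least two unit vectors. Its leave-one-out *inradius* is
$$r_i=\min_{y\in\mathcal Y_i}\ \min_{s\in\mathcal S_i,\ \|s\|_2=1}\ \max_{y'\in\mathcal Y_i\setminus\{y\}}|\langle s,y'\rangle|,$$
and its *covering diameter* is $\epsilon_i=2\sqrt{1-r_i^2}$.

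*Principal vectors* of a pair $(\mathcal S_i,\mathcal S_j)$ are orthonormal bases $(u_l)$ and $(v_l)$ of the two subspaces with $\langle u_l,v_l\rangle=\sigma_{ij}(l)$ and $\langle u_l,v_{l'}\rangle=0$ for $l\ne l'$. The *overlap* $q$ of the pair is the number of nonzero entries of $\sigma_{ij}$.

**Definition 1.** A union is *$\gamma$-bounded* if every pair $i\neq j$ has principal vectors such that $|\langle y,u_l\rangle|\le\gamma$ and $|\langle z,v_l\rangle|\le\gamma$ for all $y\in\mathcal Y_i$, $z\in\mathcal Y_j$ and $l\le q$.

### 2.2 Greedy Feature Selection

To represent a point $y$, OMP starts with residual $y$. At each step it selects a data point other than $y$ whose inner product with the residual is largest in absolute value. The new residual is the component of $y$ orthogonal to all selected points. The algorithm stops after $k$ steps or when the residual vanishes.

Theorem 3 of Dyer et al. guarantees EFS on $\mathcal Y_i$ in a $\gamma$-bounded union if $\gamma<q^{-1/2}$ and $\epsilon_i^2<1-\gamma^2\|\sigma_{ij}\|_1^2$ for all $j\ne i$. Their proof bounds the correlation between a unit residual and a point of $\mathcal Y_j$ by $\gamma\|\sigma_{ij}\|_1$. It therefore works under the weaker hypothesis
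$$\gamma\max_{j\ne i}\|\sigma_{ij}\|_1<r_i. \tag{1}$$
We prove our limitations for (1), so they also apply to the published condition.

## 3. The Smallest Possible Cross-Spectra

### 3.1 Preliminaries

Let $H=\mathbb E\|\sigma\|_1$ be the value for a random pair. Since $\mathbb E\|\sigma\|_2^2=k^2/n$, the Cauchy–Schwarz inequality gives $H\le\Delta$. For $0<\beta\le1/2$, define
$$w(\beta)=\frac{2\sqrt{\beta(1-\beta)}-(1-2\beta)\arccos(1-2\beta)}{\pi\beta}.$$
In particular, $w(1/2)=2/\pi$.

### 3.2 Main Result

The following theorem is proved in Section 6.1.

**Theorem 1.** *For all $n,k,p$,*
$$-3\sqrt{\frac{k\lambda}{\log p}}\ \le\ \frac{T(n,k,p)-H}{\Delta}\ \le\ 12\sqrt{\frac{\log p}{k^2}} .$$

In words, every sufficiently large union contains a pair whose cross-spectrum has almost the $\ell_1$-norm of a random pair. Both error terms vanish when
$$\frac{\log p}{k\lambda}\to\infty\qquad\text{and}\qquad\frac{\log p}{k^2}\to0. \tag{2}$$

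**Corollary 1.** *Under (2), $T(n,k,p)/H\to1$. In particular,*
$$T(n,k,p)\sim\frac{8}{3\pi}\frac{k^{3/2}}{\sqrt n}\quad\text{if } k/n\to0,\qquad T(n,k,p)\sim w(\beta)\,k\quad\text{if } k/n\to\beta>0 .$$

The optimum hardly changes over the range (2). The largest possible size of a union therefore jumps when the tolerance passes $H$.

**Corollary 2.** *Let $n\to\infty$ with $k/n\to\beta\in(0,1/2]$, and fix $\tau\in(0,1)$. Then $\beta<w(\beta)$, and the largest number of subspaces with all $\|\sigma_{ij}\|_1<\tau k$ is*
$$O(1)\ \text{ if }\tau<\beta,\qquad e^{\Theta(n)}\ \text{ if }\beta<\tau<w(\beta),\qquad e^{\Theta(n^2)}\ \text{ if }\tau>w(\beta).$$

### 3.3 Other Union Sizes and Other Norms

If $p\le n/k$, the subspaces can be mutually orthogonal. The next theorem covers all $p\ge 2n/k$. Define
$$F(L)=\min\Big\{k,\ \ \frac{k^2}{n}+k\sqrt{\frac{\min(L,k)}{n}}+\sqrt{\frac{kL}{n}}\Big\}.$$

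**Theorem 2.** *There are absolute constants $c,C$ such that, whenever $p\ge2n/k$,*
$$c\,F\Big(\frac{\log p}{\lambda}\Big)\le T(n,k,p)\le C\,F(\log p).$$

The two sides differ by a factor $O(\sqrt\lambda)$. They show that both ends of the range (2) are correct up to a factor $\lambda$. Indeed, for $k=o(n)$, the ratio $T/\Delta$ tends to zero if $\log p\ll k$ and to infinity if $\log p\gg k^2\lambda$.

A designer might instead minimize an $\ell_\alpha$ quasi-norm, which rewards rapid decay more strongly. Random subspaces remain optimal.

**Theorem 3.** *Fix $0<\alpha<2$. Under (2),*
$$\min_{\mathcal S_1,\dots,\mathcal S_p}\ \max_{i\ne j}\sum_{l}\sigma_{ij}(l)^\alpha=(1+o(1))\,\mathbb E\sum_l\sigma(l)^\alpha .$$

### 3.4 Geometry Underlying the Bounds

Small unions can beat random ones by splitting $\mathbb R^n$ into orthogonal blocks and letting each pair of subspaces share only a few of them. Most principal angles are then right angles. Thm. 1 says that neither this device nor any other helps in the range (2).

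Welch's method bounds the average of a positive definite kernel over a union from below by its average over random pairs. To apply it to the $\ell_1$-norm, consider
$$2^{-k}e^{t\|\sigma\|_1}\le\prod_{l}\cosh(t\sigma(l))\le e^{t\|\sigma\|_1},\qquad t>0.$$
All zeros of $\cosh$ are imaginary. The middle expression is therefore a product of factors $\prod_l(1+c\,\sigma(l)^2)=\det(I+cP_iP_j)$ with $c>0$, each of which is a positive definite kernel. For large $t$, the loss $2^{-k}$ has a negligible effect on the resulting bound, which explains the sharp constant. The proof uses a polynomial version of $\cosh$, so that fewer subspaces are needed.

### 3.5 Connections to Previous Work

**Subspace packing.** Conway et al. (1996) extended the bound of Welch (1974) to subspaces. Their result implies
$$\max_{i\ne j}\|\sigma_{ij}\|_2^2\ge\frac{k^2}{n}-\frac kp. \tag{3}$$
Spectral-norm versions appear in Dhillon et al. (2008) and Calderbank et al. (2015), and higher moments of $\|\sigma\|_2$ are treated by Bachoc and Ehler (2013). Barg and Nogin (2002) and Bachoc (2006) give volume and linear programming bounds for the chordal distance, with asymptotics for fixed $k$.

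We know of no earlier determination of $T$ in the range (2). Inequality (3) gives only about $\max(k/\sqrt n,\,k^2/n)$. Applying Welch's bound to the Plücker embedding gives $T\ge k\big(2\binom nk\big)^{-1/(2k)}$ for $p\ge2\binom nk$. This has the right order, but for $k=o(n)$ its constant is $e^{-1/2}\approx0.607$, against the true $8/(3\pi)\approx0.849$. At $k=n/2$, both arguments give $k/2$ and miss the middle phase of Cor. 2 entirely.

Several of our tools are known. Lemma 1 is the standard averaging argument behind the bounds above. Determinant kernels were used in machine learning by Wolf and Shashua (2003) and Vishwanathan and Smola (2004). Expressing a trace norm through logarithms of determinants goes back to Coulson (1940). Our block construction follows the pattern of the sparse embeddings of Kane and Nelson (2014). The new step is to combine determinant kernels so that the averaging argument loses nothing asymptotically.

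**Feature selection.** OMP achieves EFS if every point outside a subspace projects onto it with length less than the inradius (Dyer et al., 2013, Section 3.2.3; see also Robinson et al., 2019). Part (a) of Thm. 4 below is a direct application of this criterion. For randomly sampled data, $\|\sigma_{ij}\|_2$ already appears as the *affinity* in Soltanolkotabi and Candès (2012) and Tschannen and Bölcskei (2018).

## 4. Limits of EFS Guarantees for Bounded Unions

### 4.1 The Optimal Condition

Consider the following relaxation of (1):
$$\gamma\max_{j\ne i}\|\sigma_{ij}\|_2<r_i. \tag{4}$$

**Theorem 4.**

*(a) In a $\gamma$-bounded union, (4) implies EFS for every point of $\mathcal Y_i$.*

*(b) Let $\sigma$ be any cross-spectrum with overlap $1\le q<k$. Suppose that $0<r<\gamma<q^{-1/2}$ and $r<\gamma\|\sigma\|_2$. Then there is a $\gamma$-bounded union of two subspaces of $\mathbb R^{2k}$, with cross-spectrum $\sigma$ and both inradii at least $r$, in which EFS fails for some point.*

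*(c) Given subspaces $\mathcal S_1,\dots,\mathcal S_p$, there exist $\gamma$ and $\gamma$-bounded data satisfying (1) for every $i$ if and only if all $\|\sigma_{ij}\|_1<1$. The same holds for (4) with $\|\sigma_{ij}\|_2<1$.*

Thus (4) is the best condition in these parameters, apart from boundary cases. Part (c) also shows that neither condition can hold for intersecting subspaces, although Dyer et al. intended their theorem to cover that case.

The published hypotheses are more restrictive still. For a non-orthogonal pair, the proof of (c) gives $\gamma\ge r_i$, while $\epsilon_i<1$ gives $r_i>\sqrt3/2$. The requirement $\gamma<q^{-1/2}$ then forces $q=1$.

### 4.2 How Many Subspaces Can Be Covered

Let $N_1$ and $N_2$ be the largest numbers of $k$-dimensional subspaces of $\mathbb R^n$ that carry data satisfying (1) and (4), respectively, for every $i$. Put $\kappa=(3\pi/8)^{2/3}\approx1.115$.

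**Corollary 3.** *Fix $0<\eta<1$. The following hold for all sufficiently large $k$, with $c,C$ depending only on $\eta$.*

*(a) If $k\le(1-\eta)\kappa n^{1/3}$, then $c\,n/k\le\log N_1\le C(n/k)\log n$.*

*(b) If $(1+\eta)\kappa n^{1/3}\le k\le\sqrt n$, then $c\,n/k^2\le\log N_1\le C(n/k^2)\log n$.*

*(c) If $k\le(1-\eta)\sqrt n$, then $\log N_2\ge cn$. If $k\ge(1+\eta)\sqrt n$, then $N_1\le N_2\le Cn/k$.*

As $k$ crosses $\kappa n^{1/3}$, the quantity $\log N_1$ falls from at least order $n^{2/3}$ to at most order $n^{1/3}\log n$. No choice of subspaces or sampling avoids this. The collapse is a limitation of the $\ell_1$ condition only, since (4) still certifies EFS for $e^{cn}$ subspaces at the same dimensions.

## 5. Discussion

### 5.1 Discriminative Dictionary Design

Our results support the design proposal of Dyer et al. for a moderate number of classes. If $p$ is polynomial in $n$ and $\log n\ll k\le\sqrt n$, the $\ell_1$-norm can be made smaller than its random value by a factor of order at least $\sqrt{k/\log n}$. By (3), the Frobenius norm allows at most a constant-factor gain once $p\ge 2n/k$. In the range (2), optimizing the $\ell_1$-norm gives no asymptotic gain at all.

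### 5.2 Open Questions

Outside the range (2), we have not removed the factor $\sqrt\lambda$ from Thm. 2. For $k=1$, this is the familiar gap between Welch's higher-order bound and random coding. In particular, for $k=o(n)$ we do not know whether $\log p\gg k$ already makes random subspaces optimal. We also do not know whether the exponential rate in the middle phase of Cor. 2 stays bounded as $\tau$ increases to $w(\beta)$.

## 6. Proofs

### 6.1 Proof of Theorem 1

Let $D_m(\sigma)$ be the $m$th elementary symmetric polynomial in $\sigma(1)^2,\dots,\sigma(k)^2$. Call $K(\sigma)$ *admissible* if it is a polynomial in $D_1,\dots,D_k$ with nonnegative coefficients.

**Lemma 1.** *If $K$ is admissible, then any $p$ subspaces satisfy*
$$\max_{i\ne j}K(\sigma_{ij})\ge\mathbb EK-K(\mathbf 1)/p.$$
*Moreover, $\mathbb ED_m=\binom km^2\big/\binom nm$.*

*Proof.* Let $P,P'$ project onto subspaces with cross-spectrum $\sigma$. The nonzero eigenvalues of $PP'$ are the nonzero numbers $\sigma(l)^2$. Hence
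$$D_m(\sigma)=\operatorname{tr}\big[(\wedge^mP)(\wedge^mP')\big],$$
where $\wedge^mP$ is the symmetric matrix of $m\times m$ minors of $P$. Taking tensor products and direct sums, we obtain a continuous map $\psi$ into a Euclidean space with $K(\sigma)=\langle\psi(P),\psi(P')\rangle$.

Let $\bar\psi$ be the mean of $\psi$ over a uniformly random subspace. By rotation invariance, $\langle\psi(P),\bar\psi\rangle=\mathbb EK$ for every $P$, and so $\|\bar\psi\|^2=\mathbb EK$. Since $K\ge0$,
$$0\le\Big\|\frac1p\sum_i\psi(P_i)-\bar\psi\Big\|^2=\frac1{p^2}\sum_{i,j}K(\sigma_{ij})-\mathbb EK\le\frac{K(\mathbf 1)}p+\max_{i\ne j}K(\sigma_{ij})-\mathbb EK .$$

To compute $\mathbb ED_m$, let $P$ project onto the first $k$ coordinates and let $P'$ be random. Then $D_m$ is the sum of the $\binom km$ principal $m\times m$ minors of $P'$ on those coordinates. All $\binom nm$ principal minors of this size have the same mean, and they sum to $\binom km$. ∎

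Taking $K=D_1$ recovers (3).

**Lemma 2.** *Let $Q(x)=\prod_h(1+c_hx^2)$ be a finite product with all $c_h\ge0$. Among any $p\ge2Q(1)^k$ subspaces, some pair $i\ne j$ satisfies*
$$\sum_l\log Q(\sigma_{ij}(l))\ge\mathbb E\sum_l\log Q(\sigma(l))-\log2 .$$

*Proof.* We have $\prod_l(1+c\,\sigma(l)^2)=1+\sum_{m\ge1}c^mD_m(\sigma)$. Hence $K(\sigma)=\prod_lQ(\sigma(l))$ is admissible. Since $K\ge1$ and $K(\mathbf 1)\le p/2$, Lemma 1 gives a pair with $K(\sigma_{ij})\ge\frac12\mathbb EK$. Take logarithms and apply Jensen's inequality. ∎

**Lower bound.** Put $m=\lfloor\log p/(2k\lambda)\rfloor$. If $m=0$, then $3\sqrt{k\lambda/\log p}>1$, and the claim follows from $T\ge0$ and $H\le\Delta$. Otherwise, set
$$a=\sqrt{\frac{n}{mk}},\qquad Q(x)=\frac{(1+ax)^{2m}+(1-ax)^{2m}}2 .$$
The polynomial $Q$ is even, and $Q(0)=1$. Every complex zero $z$ satisfies $|1+az|=|1-az|$, so it is purely imaginary. Thus $Q$ has the form required by Lemma 2. Since $1+a\le2\sqrt{n/k}$ and $n/k\ge2$,
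$$2Q(1)^k\le2(4n/k)^{mk}\le(8n/k)^{mk}\le e^{2mk\lambda}\le p .$$

For $x\ge0$ we have $\frac12(1+ax)^{2m}\le Q(x)\le(1+ax)^{2m}$. Using $u-u^2/2\le\log(1+u)\le u$ for $u\ge0$, we get
$$2m\Big(ax-\frac{a^2x^2}2\Big)-\log2\ \le\ \log Q(x)\ \le\ 2m\,ax .$$
Now apply Lemma 2 to an optimal union. Since $\mathbb E\|\sigma\|_2^2=k^2/n$,
$$2ma\,T\ge2m\Big(aH-\frac{a^2k^2}{2n}\Big)-(k+1)\log2 .$$
Dividing by $2ma$ and using $k+1\le2k$ yields
$$T\ge H-\frac{ak^2}{2n}-\frac{k\log2}{ma}=H-\Big(\frac12+\log2\Big)\frac{\Delta}{\sqrt m}.$$
The lower bound follows because $m\ge\log p/(4k\lambda)$ and $1+2\log2<3$.

**Upper bound.** We use concentration on $SO(n)$ (Meckes, 2019, Thm. 5.17). If $g$ is $B$-Lipschitz in the Frobenius norm and $O$ is Haar distributed, then
$$\mathbb P\{g(O)\ge\mathbb Eg(O)+t\}\le e^{-(n-2)t^2/(24B^2)}.$$

**Lemma 3.** *Let $f$ be $B$-Lipschitz on $[0,1]^k$ in the $\ell_2$-norm. With probability greater than $1/2$, independent uniformly random subspaces $\mathcal S_1,\dots,\mathcal S_p$ satisfy*
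$$\max_{i\ne j}f(\sigma_{ij})\le\mathbb Ef+12B\sqrt{\log p/n}.$$

*Proof.* Ordered singular values are $1$-Lipschitz from the Frobenius norm to the $\ell_2$-norm. So $f$, evaluated at the singular values of $\Phi^TO\Phi$ for a fixed orthonormal basis $\Phi$, is $B$-Lipschitz in $O$. Since $n-2\ge n/3$, each pair violates the bound with probability at most $p^{-2}$. There are fewer than $p^2/2$ pairs. ∎

Applying Lemma 3 with $f=\|\cdot\|_1$ and $B=\sqrt k$ completes the proof of Thm. 1. ∎

### 6.2 Proofs of Corollaries 1 and 2

We first evaluate $H$ as $k\to\infty$. Let $X$ be an $n\times k$ standard Gaussian matrix with top $k\times k$ block $X_1$, and let $R=(X^TX)^{1/2}$. Then $XR^{-1}$ is a uniformly random orthonormal $k$-frame, independent of $R$. The singular values of its top block $G$ form a random cross-spectrum, and
$$X_1=GR. \tag{5}$$
Writing $\|\cdot\|_*$ for the trace norm, we obtain $s_{\min}(X)\|G\|_*\le\|X_1\|_*\le s_{\max}(X)\|G\|_*$.

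The extreme singular values of $X$ have means in $[\sqrt n-\sqrt k,\sqrt n+\sqrt k]$ (Davidson and Szarek, 2001, Thm. II.13). The singular values of $X_1/\sqrt k$ have limiting density $\frac1\pi\sqrt{4-x^2}$ on $[0,2]$ (Marchenko and Pastur, 1967). Their expected mean square is $1$, so uniform integrability gives $\mathbb E\|X_1\|_*\sim\frac8{3\pi}k^{3/2}$. By the independence of $G$ and $R$,
$$\frac{8/(3\pi)-o(1)}{1+\sqrt{k/n}}\le\frac H\Delta\le\frac{8/(3\pi)+o(1)}{1-\sqrt{k/n}}. \tag{6}$$

If $k/n\to\beta\in(0,1/2]$, the empirical distribution of the $\sigma(l)^2$ converges in probability to the law with density
$$\frac{\sqrt{x(x_+-x)}}{2\pi\beta\,x(1-x)}\quad\text{on }[0,x_+],\qquad x_+=4\beta(1-\beta)$$
(Wachter, 1980; Collins, 2005). Integrating $\sqrt x$ and substituting $u^2=x_+-x$ gives
$$\frac Hk\to\frac1{\pi\beta}\int_0^{\sqrt{x_+}}\frac{u^2\,du}{(1-2\beta)^2+u^2}=w(\beta).$$
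This law has mean $\beta$, and $\sqrt x>x$ on $(0,1)$. Hence $w(\beta)>\beta$.

**Corollary 1.** Condition (2) forces $k\to\infty$. Thm. 1 gives $T=H+o(\Delta)$, and (6) shows that $H/\Delta$ is bounded away from zero. The two formulas follow from the limits above. ∎

**Corollary 2.** If $\tau<\beta$, then (3) and $\|\sigma\|_1\ge\|\sigma\|_2^2$ give $p<1/(k/n-\tau)$ for large $n$.

If $\tau>\beta$, choose coordinate subspaces on independent random $k$-subsets $I_i$ of the coordinates. Then $\|\sigma_{ij}\|_1=|I_i\cap I_j|$. By Hoeffding's inequality for sampling without replacement, this is at least $\tau k$ with probability at most $e^{-2k(\tau-k/n)^2}$. A union bound yields $e^{\Omega(n)}$ subspaces.

Here $\lambda=O(1)$ and $\Delta\le k$. So the lower bound of Thm. 1 forces $\log p=O(n)$ when $\tau<w(\beta)$, and its upper bound supplies $e^{\Omega(n^2)}$ subspaces when $\tau>w(\beta)$.

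Finally, the projectors satisfy $\|P_i\|_F^2=k$ and $\|P_i-P_j\|_F^2=2k-2\|\sigma_{ij}\|_2^2>2(1-\tau)k$. Comparing volumes in $\mathbb R^{n\times n}$ gives $p\le e^{O(n^2)}$. ∎

### 6.3 Proof of Theorem 2

Write $L=\log p$ and $M=L/\lambda$.

**Upper bound.** Always $T\le k$. If $L>k$, Thm. 1 gives $T\le\Delta+12\sqrt{kL/n}$, which suffices. It remains to prove
$$T\le\max\big\{8k^2/n,\ 9k\sqrt{L/n}\big\}\qquad\text{whenever } L\le k. \tag{7}$$

Let $b=\max\{1,\lfloor nL/k^2\rfloor\}\le n/k$ and $A=\lfloor n/(kb)\rfloor\ge n/(2kb)$. Arrange $kA$ disjoint blocks of $b$ coordinates in $k$ rows of $A$ blocks each. To generate a subspace, choose one block uniformly from each row and place in it a vector with independent entries $\pm b^{-1/2}$. These $k$ vectors form an orthonormal basis. Generate $p$ subspaces independently in this way.

For $i\ne j$, the matrix $\Phi_i^T\Phi_j$ is diagonal with independent entries. An entry is zero unless the two chosen blocks coincide, which has probability $1/A$. In that case it equals $Z/\sqrt b$, where $Z$ is a sum of $b$ random signs divided by $\sqrt b$. Since $\mathbb Ee^{|Z|}\le2e^{1/2}<4$, this construction satisfies
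$$\mathbb E\exp\big(\sqrt b\,\|\sigma_{ij}\|_1\big)\le(1+3/A)^k\le e^{3k/A}.$$
By Markov's inequality and a union bound, with positive probability every pair satisfies
$$\|\sigma_{ij}\|_1\le\frac{3k/A+2L}{\sqrt b}\le\frac{6k^2\sqrt b}n+\frac{2L}{\sqrt b}.$$
If $L<k^2/n$, then $b=1$ and this is at most $8k^2/n$. Otherwise $nL/(2k^2)\le b\le nL/k^2$, and it is at most $(6+2\sqrt2)k\sqrt{L/n}$. This proves (7).

**Lower bound.** We treat the three summands of $F(M)$ in turn.

*First summand.* Since $p\ge2n/k$, inequality (3) gives $T\ge k^2/(2n)$.

*Second summand.* Let $1\le m\le k$ and suppose $p\ge2\binom nm/\binom km$. By Lemma 1, some pair has $D_m\ge\frac12\binom km^2/\binom nm$. On the other hand,
$$D_m(\sigma)\le\Big(\sum_{|I|=m}\prod_{l\in I}\sigma(l)\Big)^2\le\Big(\frac{\|\sigma\|_1^m}{m!}\Big)^2 .$$
We have $m!\binom km\ge(k!)^{m/k}\ge(k/e)^m$ and $\binom nm\le(en/m)^m$. Hence $T^2\ge k^2m/(2e^3n)$. Since $\binom nm/\binom km\le e^{m\lambda}$, we conclude that, for $1\le m\le k$,
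$$T\ge\frac k7\sqrt{\frac mn}\qquad\text{if } p\ge e^{2m\lambda},\ \text{ or if } m=1 \text{ and } p\ge 2n/k. \tag{8}$$
Take $m=\max\{1,\lfloor\min(k,M/2)\rfloor\}$, which is at least $\min(k,M)/4$.

*Third summand.* If $M<3k^2$, the third summand is at most $\sqrt3$ times the second. Otherwise, let $h=\min\{n,\lfloor M/(3k)\rfloor\}$, so that $k\le h\le n$. We use the admissible function $K=D_k^h$, for which $K(\mathbf 1)=1$.

In (5), $D_k=\det(G)^2$ is independent of $X^TX$. Also, $\det(X^TX)$ is distributed as a product of independent $\chi^2$ variables with $n,n-1,\dots,n-k+1$ degrees of freedom. The same holds for $X_1$ with $k$ in place of $n$. Therefore
$$\mathbb EK=\frac{\mathbb E\det(X_1^TX_1)^h}{\mathbb E\det(X^TX)^h}=\prod_{i=0}^{k-1}\prod_{j=0}^{h-1}\frac{k-i+2j}{n-i+2j}\ge\Big(\frac{h!}{(3n)^h}\Big)^k\ge\Big(\frac h{3en}\Big)^{hk}.$$
It follows that $2/\mathbb EK\le(6en/k)^{hk}\le e^{3hk\lambda}\le p$. By Lemma 1, some pair has $K\ge\frac12\mathbb EK$. The arithmetic–geometric mean inequality gives $\|\sigma\|_1\ge kK(\sigma)^{1/(2hk)}$, so
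$$T\ge k\sqrt{\frac h{6en}}\ge c\min\Big\{k,\sqrt{\frac{kM}n}\Big\}.$$
Adding the three estimates proves $T\ge cF(M)$. ∎

### 6.4 Proof of Theorem 3

For a function $f$ on $[0,\infty)$, write $[f]=\frac1k\sum_lf\big(\sigma(l)\sqrt{n/k}\big)$. Then $\mathbb E[x^2]=1$, and $\mathbb E[x]=H/\Delta$ is bounded away from zero by (6). By Hölder's inequality, so is $\mathbb E[x^\alpha]$. It therefore suffices to determine the optimal value of $[x^\alpha]$ up to an additive $o(1)$.

A change of variables gives
$$\int_0^\infty\log(1+x^2u^{-2/\alpha})\,du=c_\alpha x^\alpha,$$
where $0<c_\alpha<\infty$ because $\alpha<2$. For a fixed integer $m\ge1$, define
$$f_m(x)=\frac1{c_\alpha m}\sum_{j=1}^{m^2}\log\big(1+x^2(m/j)^{2/\alpha}\big).$$
The integrand decreases in $u$, so $c_\alpha f_m(x)$ lies between its integrals over $[1/m,m]$ and over $[0,m]$. Moreover, $\log(1+x^2y)\le(1+x^2)\log(1+y)$ for $y\ge0$. Applying this on the two omitted tails gives
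$$0\le x^\alpha-f_m(x)\le\eta_m(1+x^2)\qquad\text{for all } x\ge0, \tag{9}$$
where $\eta_m\to0$ as $m\to\infty$.

For the lower bound, apply Lemma 2 to
$$Q(x)=\prod_{j=1}^{m^2}\Big(1+\frac nk\Big(\frac mj\Big)^{2/\alpha}x^2\Big).$$
Its hypothesis eventually holds, because $k\log Q(1)=O(k\lambda)=o(\log p)$ for fixed $m$. Hence every union contains a pair with
$$[x^\alpha]\ge[f_m]\ge\mathbb E[f_m]-\frac{\log2}{c_\alpha mk}\ge\mathbb E[x^\alpha]-2\eta_m-o(1).$$

For the upper bound, note that $f_m$ has a bounded derivative. So $[f_m]$ and $[x^2]^{1/2}$ are both $O(\sqrt n/k)$-Lipschitz functions of $\sigma$. Apply Lemma 3 to each. Since $\sqrt{\log p}/k\to0$, there is a union in which every pair has $[f_m]\le\mathbb E[f_m]+o(1)$ and $[x^2]\le1+o(1)$. By (9), every pair then has
$$[x^\alpha]\le\mathbb E[x^\alpha]+2\eta_m+o(1).$$
Letting $m\to\infty$ completes the proof. ∎

### 6.5 Proof of Theorem 4

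**(a)** For $z\in\mathcal Y_j$ with $j\neq i$, we have $P_iz=\sum_l\sigma_{ij}(l)\langle z,v_l\rangle u_l$. Hence $\|P_iz\|_2\le\gamma\|\sigma_{ij}\|_2<r_i$. As long as all selected points lie in $\mathcal S_i$, so does the residual. After normalization, the residual has correlation less than $r_i$ with every such $z$, and at least $r_i$ with some available point of $\mathcal Y_i$. The claim follows by induction.

**(b)** Let $u_1,\dots,u_k,g_1,\dots,g_k$ be an orthonormal basis of $\mathbb R^{2k}$, and put $v_l=\sigma(l)u_l+\sqrt{1-\sigma(l)^2}\,g_l$. Let $\mathcal S_1$ and $\mathcal S_2$ be the spans of the $u_l$ and the $v_l$. Choose $t$ with $r<t<\min\{\gamma,\gamma\|\sigma\|_2\}$.

Let $B_1$ be the set of unit vectors in $\mathcal S_1$ whose projection onto $\operatorname{span}(u_1,\dots,u_q)$ has norm at most $t$. These are the unit vectors within angle $\arcsin t$ of the nonzero subspace $\operatorname{span}(u_{q+1},\dots,u_k)$. So every unit vector of $\mathcal S_1$ is within angle $\pi/2-\arcsin t$ of a point of $B_1$, and has inner product at least $t$ with that point. Define $B_2\subset\mathcal S_2$ in the same way.

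Each $B_i$ is compact and has no isolated points. Choose a finite set $\mathcal Y_i\subset B_i$ containing at least two points within distance $t-r$ of each point of $B_i$. Then $r_i\ge r$, and adding points preserves this inequality.

Put $s=\sum_l\sigma(l)u_l/\|\sigma\|_2$. Add $u_k$ and $y=u_k\cos\delta+s\sin\delta$ to $\mathcal Y_1$, and add
$$z=\gamma\sum_{l\le q}v_l+\sqrt{1-q\gamma^2}\,v_k$$
to $\mathcal Y_2$. Take $\delta>0$ so small that $y\in B_1$ and that, among the other data points, only $\pm u_k$ can maximize the absolute correlation with $y$. The union is $\gamma$-bounded. No point of $\mathcal Y_2$ lies in $\mathcal S_1$, since each has a nonzero component in $\operatorname{span}(g_{q+1},\dots,g_k)$.

When OMP represents $y$, it first selects $\pm u_k$, leaving the residual $s\sin\delta$. Every point of $\mathcal Y_1$ has absolute correlation at most $t$ with $s$, whereas $\langle s,z\rangle=\gamma\|\sigma\|_2>t$. The second selection therefore lies outside $\mathcal S_1$.

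**(c)** If $\sigma_{ij}\ne0$, taking $s=u_1$ in the definition of $r_i$ gives $r_i\le\gamma$. So (1) forces $\|\sigma_{ij}\|_1<1$, and (4) forces $\|\sigma_{ij}\|_2<1$. Conversely, every union is $1$-bounded, and dense sampling brings every $r_i$ arbitrarily close to $1$. ∎

### 6.6 Proof of Corollary 3

By Thm. 4(c), $N_1$ is the largest $p$ with $T(n,k,p)<1$. In parts (a) and (b) we have $k/n\to0$, so (6) gives
$$H=(1+o(1))\big(k/(\kappa n^{1/3})\big)^{3/2}.$$

**(a)** Eventually $H\le1-\eta$. Thm. 1 then gives $T<1$ whenever $\log p<\eta^2n/(144k)$. Conversely, if $T<1$ and $p\ge2n/k$, Thm. 2 gives $c\min\{k,\sqrt{k\log p/(n\lambda)}\}<1$. For large $k$, this implies $\log p\le Cn\lambda/k$.

**(b)** For the lower bound, suppose $n\ge100k^2$ and take $p=\lfloor e^{n/(100k^2)}\rfloor$. Then $\log p\le k$ because $k^3\ge n$, and (7) gives $T\le0.9$. If $n<100k^2$, the trivial bound $N_1\ge2$ suffices.

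For the upper bound, suppose first that $k^3\ge50n$. Then $m=\lceil49n/k^2\rceil\le50n/k^2\le k$, and (8) gives $\log N_1<2m\lambda$.

Now suppose $k^3<50n$. Then $\Delta<\sqrt{50}$, and eventually $H\ge1+\eta$. By Thm. 1, $T<1$ requires
$$\log p<\frac{450\,k\lambda}{\eta^2}\le\frac{C\,n\lambda}{k^2}.$$

**(c)** Apply Lemma 3 to $f=\|\cdot\|_2$, which is $1$-Lipschitz and has mean at most $k/\sqrt n$. If $k\le(1-\eta)\sqrt n$, this gives a union with all $\|\sigma_{ij}\|_2<1$ whenever $\log p<\eta^2n/144$.

If $k\ge(1+\eta)\sqrt n$ and all $\|\sigma_{ij}\|_2<1$, then (3) gives
$$\frac kp>\frac{k^2}n-1\ge\big(1-(1+\eta)^{-2}\big)\frac{k^2}n,$$
so $p\le Cn/k$. ∎
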